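\documentclass[11pt,onecolumn,journal,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\mypara}[1]{\smallskip\noindent\textbf{#1}\hspace{0.1in}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\UL}{\mathsf{SNR}_{\mathsf{UL}}}
\newcommand{\DL}{\mathsf{SNR}_{\mathsf{DL}}}

\begin{document}
\title{A Short Convergence Proof for Federated Learning with Random Orthogonalization}
\author{Claude}
\date{Autonomous unpublished manuscript}
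\maketitle

\begin{abstract}
We give a short proof of the $\mathcal{O}(1/t)$ convergence theorem of Wei, Shen, Yang, and Poor for federated learning (FL) with random orthogonalization in the uplink and channel echoes in the downlink. The proof follows one randomly chosen participant through one round and compares its iterates with the model stored at the server. A single convexity inequality then handles client selection, local drift, and downlink noise together. No virtual sequence or sampling-variance formula is needed. We obtain the stated bound with its stated constant, together with an explicit learning-rate offset. We also show that the hypotheses of the theorem implicitly restrict deep fades in the downlink.
\end{abstract}

\section{Introduction}
In wireless federated learning (FL), every model exchanged between the clients and the base station (BS) is distorted by fading and noise. Wei, Shen, Yang, and Poor \cite{wei} proposed \emph{random orthogonalization}, in which a multi-antenna BS uses only the sum of the client channels, both to aggregate updates and to broadcast the global model. Their main result \cite[Theorem~1]{wei} bounds the expected optimality gap at time $t$ by an explicit multiple of $1/(t+\gamma)$.

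The argument in \cite{wei} is long for three reasons. First, it tracks four virtual sequences, averaged over all clients including the idle ones, and relates them in four cases. Second, it needs a one-step bound for the virtual average and a variance bound for sampling without replacement. Both are stated there without proof and have counterparts in \cite{li}. Third, it computes the uplink error from a ten-term expansion.

This paper replaces these steps with a direct argument. The gradients that make up a model differential are all evaluated near the server's model $\w_t$. They miss $\w_t$ because of downlink noise and local training, and there is no need to distinguish the two causes: a displacement of order $\eta_t$ costs only $\mathcal{O}(\eta_t^3)$ in the error recursion. Moreover, a random participant is a uniformly random client independent of $\w_t$, so its expected loss at $\w_t$ is the global loss. Finally, the uplink estimate is a sum of independent terms when it is grouped by antenna. The whole proof consists of two short lemmas and an induction, and uses only textbook facts about convex functions and Gaussian variables.

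Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} fixes the model. Section~\ref{sec:analysis} states the theorem and discusses its scope, and Section~\ref{sec:conc} concludes. The proof is in Appendices~\ref{app:prelim}--\ref{app:proof}. Appendix~\ref{app:extra} supports a side remark and is not part of the proof.

\section{Related Works}\label{sec:related}
\mypara{Virtual sequences.} The perturbed iterate method \cite{mania} was applied to local stochastic gradient descent (SGD) in \cite{stich}, to \textsc{FedAvg} with heterogeneous data and client sampling in \cite{li}, and to noisy links in \cite{weishen}. The proof in \cite{wei}, which is the only one of this theorem known to us, belongs to this line. We retain its concluding induction, which is standard \cite{li}.

\mypara{Round-by-round analyses.} Karimireddy \emph{et al.} \cite{scaffold} treat a round as one inexact gradient step and control it by a three-point convexity inequality. The form \eqref{eq:three} that we use is Lemma~3 of Dai and Yan \cite{dai}, who apply it to FedDyn and SCAFFOLD and, like us, invoke strong convexity only after averaging over clients. Bounding a gradient through its value at the optimum is also a known device \cite{nguyen}. These works have no channel model. The recent nonconvex analysis of partial participation in \cite{wang} uses virtual trajectories and the exact sampling variance. Our point is that the constant of \cite{wei} can be reached with neither, and with no recursion for the drift.

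\mypara{Noisy links.} Combining with the sum channel also appears in \cite{blind}. Closest to our treatment of the downlink is Amiri \emph{et al.} \cite{amiri}, where the error is expanded once per round and downlink noise enters only through the points at which gradients are evaluated. That analysis assumes full participation, an ideal uplink, and a separate bound on the resulting gradient perturbation.

\section{System Model}\label{sec:model}
\subsection{FL Model}
There are $N$ clients with datasets of equal size and losses $f_k:\mathbb{R}^d\to\mathbb{R}$. Let $f=\frac1N\sum_k f_k$ have minimizer $\w^*$ and minimum $f^*$, and put $\Gamma=f^*-\frac1N\sum_k\min f_k$. Rounds are numbered from $1$, and $\w_1=\w_0$ is the deterministic initial model. Round $t$ has four steps.
\begin{enumerate}
\item \textbf{Downlink communication.} The BS draws a uniformly random set $S_t$ of $K$ clients, independently of the past. Client $k\in S_t$ receives $\vv_0^k=\w_t+\e^k$.
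\item \textbf{Local computation.} For $\tau=0,\dots,E-1$, it computes a mini-batch gradient $\uu_\tau^k$ of $f_k$ at $\vv_\tau^k$ and sets $\vv_{\tau+1}^k=\vv_\tau^k-\eta_t\uu_\tau^k$.
\item \textbf{Uplink communication.} As specified in \cite[Section~III-B]{wei}, it uploads its received model minus its trained model,
\begin{equation}\label{eq:x}
\x^k=\vv_0^k-\vv_E^k=\eta_t\sum_{\tau=0}^{E-1}\uu_\tau^k .
\end{equation}
\item \textbf{Server aggregation.} The BS forms an estimate $\hat\x$ of $\bar\x=\frac1K\sum_{k\in S_t}\x^k$ and sets $\w_{t+1}=\w_t-\hat\x$.\footnote{We correct the sign in \cite[Eq.~(3)]{wei} and restore the gradient symbols missing from Assumptions 1 and 2 there. We also take the real part of the uplink estimate, so that the model stays in $\mathbb{R}^d$.}
\end{enumerate}

\subsection{Communication Model}
The BS has $M$ antennas. Each transmission occupies one fading block of $d$ slots, whose channels and noise are independent of each other and of everything earlier. Within a block, $\h_k\in\mathbb{C}^M$ is the channel of client $k$ and $\h_s=\sum_{k\in S_t}\h_k$.

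\mypara{Uplink: random orthogonalization.} The channels are i.i.d.\ $\mathcal{CN}(0,\frac1M\mathbf{I})$, and for $i=1,\dots,d$,
\[
\y_i=\sum_{k\in S_t}\h_k x_i^k+\mathbf{n}_i,\qquad \hat x_i=\frac1K\operatorname{Re}(\h_s^H\y_i),\qquad \mathbf{n}_i\sim\mathcal{CN}(0,\nu_t\mathbf{I}).
\]
The symbols in \cite{wei} are normalized to unit power. In the original units, the noise level is therefore relative to the mean symbol power $P_t=\frac1{dK}\Ex\sum_{k\in S_t}\norm{\x^k}^2$. We allow any $\nu_t\le P_t/\UL$. This covers the value $P_t/(M\,\UL)$ in \cite[Section~III-B]{wei} and the value $P_t/\UL$ in \cite[Lemma~3]{wei}.

\mypara{Downlink: enhanced method.} Client $k$ learns $g_k=\h_k^H\h_s$ from a channel echo and divides by it. By \cite[Eq.~(14)]{wei}, the remaining error is $\e^k=\sqrt K\operatorname{Re}(\mathbf{z}^k/g_k)$, where $\mathbf{z}^k\sim\mathcal{CN}(0,\mathbf{I}_d/\DL)$ and $\DL<\infty$. Thus, for a selected client,
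\begin{equation}\label{eq:D}
\Ex\norm{\e^k}^2=\frac{D}{2\,\DL},\qquad D\triangleq dK\,\Ex|g_k|^{-2}.
\end{equation}
The downlink channels may be i.i.d.\ Rayleigh as in \cite{wei}, or follow any other fixed exchangeable law with $g_k\ne0$ almost surely. For an error-free downlink, set $\e^k=0$ and $D=0$.

\section{Performance Analysis}\label{sec:analysis}
We work under the four assumptions of \cite{wei}.
\begin{assumption}\label{as:1}
\textbf{Smoothness:} $\norm{\nabla f_k(\vv)-\nabla f_k(\w)}\le L\norm{\vv-\w}$ for all $k,\vv,\w$.
\end{assumption}
\begin{assumption}\label{as:2}
\textbf{Strong convexity:} $\dotp{\nabla f_k(\vv)-\nabla f_k(\w)}{\vv-\w}\ge\mu\norm{\vv-\w}^2$ for all $k,\vv,\w$.
\end{assumption}
\begin{assumption}\label{as:3}
\textbf{Unbiased mini-batches:} given everything before local step $\tau$, the vectors $\uu_\tau^k$, $k\in S_t$, are independent, with means $\nabla f_k(\vv_\tau^k)$ and variances at most $H_k^2$.
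\end{assumption}
\begin{assumption}\label{as:4}
\textbf{Bounded second moment:} $\Ex[\norm{\uu_\tau^k}^2\mid k\in S_t]\le H^2$ for all $t,\tau,k$.
\end{assumption}
As in \cite{li}, the last bound is required only along the iterates. Requiring it at every point of $\mathbb{R}^d$ would contradict strong convexity \cite{nguyen}. We abbreviate
\[
\kappa=\frac L\mu,\qquad \rho=\frac1K\Big(\frac KM+\frac1{\UL}\Big),\qquad b=\frac{MK}{N^2(K+M)},\qquad \sigma^2=\min\Big\{H^2,\frac1N\sum_{k=1}^NH_k^2\Big\},
\]
and read $\frac{N-K}{N-1}$ as $0$ when $N=1$.

\begin{theorem}[\textbf{\em Theorem 1 of \cite{wei}, with an explicit offset}]\label{thm}
Let $\eta_t=\frac2{\mu(t+\gamma)}$ and $\DL\ge\frac{1-\mu\eta_t}{\eta_t^2}$ in round $t$, and let Assumptions~\ref{as:1}--\ref{as:4} hold. Then $D<\infty$. If $1+\gamma\ge\max\{2E,4\kappa,4\kappa D/b\}$, then for all $t\ge1$,
\begin{equation}\label{eq:main}
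\Ex[f(\w_t)]-f^*\le\frac{L}{2(t+\gamma)}\left[\frac{4B}{\mu^2}+(1+\gamma)\norm{\w_0-\w^*}^2\right],
\end{equation}
where
\begin{equation}\label{eq:B}
B=\sum_{k=1}^N\frac{H_k^2}{N^2}+6L\Gamma+8(E-1)^2H^2+\frac{N-K}{N-1}\frac4KE^2H^2+4\rho E^2H^2+b .
\end{equation}
More precisely, whenever $1+\gamma\ge\max\{2E,4\kappa\}$, the bound \eqref{eq:main} holds with $B$ replaced by
\begin{equation}\label{eq:Bg}
B_\gamma=\frac{\sigma^2}K+4L\Gamma+3(E-1)^2H^2+\rho EH^2+\frac{4\kappa D}{1+\gamma}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:proof}.
\end{proof}

The statement in \cite{wei} is \eqref{eq:main}--\eqref{eq:B} for some $\gamma\ge0$. Since $D$ and $b$ do not depend on $\gamma$, Theorem~\ref{thm} supplies such a value. The sharper constant \eqref{eq:Bg} also gives the corollary of \cite{wei} directly, whereas substitution in \eqref{eq:B} would leave a factor $4$ on the uplink term.

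\begin{coro}[\textbf{\em Error-free downlink}]
Let $N=K$, $E=1$, $\Gamma=0$, and $D=0$. Under Assumptions~\ref{as:1}--\ref{as:4}, with $\eta_t$ as above and $1+\gamma\ge4\kappa$, the bound \eqref{eq:main} holds with $B$ replaced by $\tilde B=\big[1+\frac KM+\frac1{\UL}\big]\frac{H^2}K$.
\end{coro}
\begin{proof}
Here $B_\gamma=\sigma^2/K+\rho H^2\le\tilde B$.
\end{proof}

\begin{remark}[Time scale]
The appendix of \cite{wei} counts SGD steps instead of rounds, with the learning rate constant within a round. The induction step \eqref{eq:ind} allows the clock $t$ to advance by $E$ per round, so the same proof gives \eqref{eq:main} for the global models on that time scale.
\end{remark}

\begin{remark}[Deep fades]
The conclusion $D<\infty$ shows that the hypotheses restrict the downlink. Under i.i.d.\ Rayleigh fading with $K\ge2$, the gain $g_k$ is a nondegenerate complex Gaussian given $\h_k$. Since $|g|^{-2}$ is not integrable near $0\in\mathbb{C}$, we get $D=\infty$. With a noisy downlink of this kind, Assumptions~\ref{as:2}--\ref{as:4} cannot all hold, and the theorem is vacuous both here and in \cite{wei}. The finite variance in \cite[Lemma~4]{wei} comes from replacing $\Ex|g_k|^{-2}$ with $1/\Ex|g_k|^2$, which is only a lower bound. This is why we allow other fading laws. For example, broadcasting only in blocks with $\min_k|g_k|\ge\epsilon$ gives $D\le dK/\epsilon^2$. Our proof applies to any downlink error with $\Ex\norm{\e^k}^2\le D\eta_t^2$, including one with the variance asserted in \cite{wei}.
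\end{remark}

\begin{remark}[Model dimension]\label{rem:dim}
The constant $B$ does not involve $d$, so the dependence of $\gamma$ on $D$ cannot be removed. It also matters that \eqref{eq:x} starts from the received model. The appendix of \cite{wei} instead uses $\w_t-\vv_E^k$, which requires the client to know the noiseless $\w_t$. For that variant, our proof still gives \eqref{eq:main}--\eqref{eq:B} for large $\gamma$ whenever $\w_0\ne\w^*$, while for $\w_0=\w^*$ the bound can fail for every $\gamma$. Appendix~\ref{app:extra} proves these claims.
\end{remark}

\section{Conclusions}\label{sec:conc}
We have derived the convergence theorem for random orthogonalization from one expansion of the server's squared error per round. Comparing a random participant with the server's model removes the virtual sequences and the sampling-variance calculation, and merges downlink noise with local drift. The argument uses the selection rule only through the fact that, given the past, each client participates with probability $K/N$.

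\appendices
\section{Preliminaries}\label{app:prelim}
\mypara{Convexity.} A convex function $\phi$ on $\mathbb{R}^d$ with $L$-Lipschitz gradient satisfies \cite[Theorem~2.1.5]{nesterov}
\begin{equation}\label{eq:smooth}
\frac1{2L}\norm{\nabla\phi(\w)-\nabla\phi(\vv)}^2\le\phi(\w)-\phi(\vv)-\dotp{\nabla\phi(\vv)}{\w-\vv}\le\frac L2\norm{\w-\vv}^2 .
\end{equation}
Take $\phi=f_k$ and subtract the lower bound at $\w^*$ from the upper bound at $\w$:
\begin{equation}\label{eq:three}
\dotp{\nabla f_k(\vv)}{\w-\w^*}\ge f_k(\w)-f_k(\w^*)+\frac1{2L}\norm{\nabla f_k(\vv)-\nabla f_k(\w^*)}^2-\frac L2\norm{\vv-\w}^2 .
\end{equation}
The lower bound with $\w=\w^*$ and $\vv=\arg\min f_k$ also gives $\frac1N\sum_k\norm{\nabla f_k(\w^*)}^2\le2L\Gamma$.

\mypara{A random participant.} Put $\Delta_t=\Ex\norm{\w_t-\w^*}^2$. From now on, $k$ denotes a uniformly random member of $S_t$, drawn only for the analysis, and $\Ex$ includes this draw. Then $k$ is uniform on $\{1,\dots,N\}$ and independent of $\w_t$. Together with the strong convexity of $f$, this gives
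\begin{equation}\label{eq:unif}
\Ex[f_k(\w_t)-f_k(\w^*)]=\Ex[f(\w_t)]-f^*\ge\frac\mu2\Delta_t,\qquad \Ex\norm{\nabla f_k(\w^*)}^2\le2L\Gamma .
\end{equation}

\section{Lemmas}
\begin{lemma}[Uplink]\label{lem:ul}
Given everything before the uplink transmission, $\hat\x$ has mean $\bar\x$. Moreover, $\Ex\norm{\hat\x-\bar\x}^2\le\rho\,\Ex\norm{\x^k}^2$.
\end{lemma}
\begin{proof}
Under this conditioning, $\h_s^H\y_i$ is a sum of $M$ independent copies of $\bar pq$, one per antenna, where $(p,q)$ is a circularly symmetric Gaussian pair with
\[
\Ex|p|^2=\frac KM,\qquad \Ex|q|^2=\frac1M\sum_{j\in S_t}(x_i^j)^2+\nu_t,\qquad \Ex[\bar pq]=\frac1M\sum_{j\in S_t}x_i^j .
\]
The last identity gives the mean. The Gaussian moment formula $\Ex|pq|^2=\Ex|p|^2\,\Ex|q|^2+|\Ex[\bar pq]|^2$ \cite{reed} gives $\Var(\h_s^H\y_i)=K\,\Ex|q|^2$. Taking the real part cannot increase the variance. We divide by $K^2$, sum over $i$, and remove the conditioning to get
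\[
\Ex\norm{\hat\x-\bar\x}^2\le\frac{\Ex\norm{\x^k}^2}M+\frac{d\nu_t}K\le\rho\,\Ex\norm{\x^k}^2.\qedhere
\]
\end{proof}

\begin{lemma}[One round]\label{lem:round}
Let Assumptions~\ref{as:1}--\ref{as:4} hold, and write $\eta=\eta_t$. If $1+\gamma\ge4\kappa$, $\Delta_t<\infty$, and $\Ex\norm{\e^k}^2\le D\eta^2<\infty$, then
\[
\Delta_{t+1}\le(1-\mu E\eta)\Delta_t+E\eta^2B_\gamma .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:x} and Assumption~\ref{as:4}, $\Ex\norm{\bar\x}^2\le\Ex\norm{\x^k}^2\le\eta^2E^2H^2$. Expanding $\norm{\w_t-\w^*-\hat\x}^2$ and using Lemma~\ref{lem:ul} and the unbiasedness of $\uu_\tau^k$, we obtain
\begin{equation}\label{eq:expand}
\Delta_{t+1}\le\Delta_t-2\eta\sum_{\tau=0}^{E-1}\Ex\dotp{\nabla f_k(\vv_\tau^k)}{\w_t-\w^*}+\Ex\norm{\bar\x}^2+\rho\eta^2E^2H^2 .
\end{equation}

\emph{The inner products.} Let $Q_\tau=\Ex\norm{\nabla f_k(\vv_\tau^k)-\nabla f_k(\w^*)}^2$. The displacement $\vv_\tau^k-\w_t=\e^k-\eta\sum_{r<\tau}\uu_r^k$ has second moment at most $2\eta^2(D+\tau^2H^2)$. Hence \eqref{eq:three} and \eqref{eq:unif} give
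\begin{equation}\label{eq:cross}
2\,\Ex\dotp{\nabla f_k(\vv_\tau^k)}{\w_t-\w^*}\ge\mu\Delta_t+\frac{Q_\tau}L-2L\eta^2\big(D+(E-1)^2H^2\big).
\end{equation}

\emph{The second moment.} We claim that
\begin{equation}\label{eq:second}
\Ex\norm{\bar\x}^2\le\eta^2\Big[\frac{\sigma^2}K+2Q_0+4L\Gamma+2E(E-1)^2H^2\Big].
\end{equation}
For $E\ge2$ the last term alone suffices, since $E^2\le2E(E-1)^2$. For $E=1$, the $K$ mini-batch errors are conditionally independent and centered, and $\Ex\norm{\uu_0^k-\nabla f_k(\vv_0^k)}^2\le\sigma^2$ by Assumptions~\ref{as:3} and~\ref{as:4}. Jensen's inequality and \eqref{eq:unif} then give
\[
\eta^{-2}\,\Ex\norm{\bar\x}^2\le\frac{\sigma^2}K+\Ex\norm{\nabla f_k(\vv_0^k)}^2\le\frac{\sigma^2}K+2Q_0+4L\Gamma .
\]

Insert \eqref{eq:cross} and \eqref{eq:second} into \eqref{eq:expand}, and use $2L\eta\le\frac{4\kappa}{1+\gamma}\le1$. The terms containing $Q_\tau$ total at most $(2\eta^2-\eta/L)Q_0\le0$. The terms containing $\Delta_t$ total $(1-\mu E\eta)\Delta_t$, and the rest total at most $E\eta^2B_\gamma$.
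\end{proof}

\section{Proof of Theorem \ref{thm}}\label{app:proof}
By Assumptions~\ref{as:2}--\ref{as:4}, $\mu^2\,\Ex\norm{\vv_0^k-\arg\min f_k}^2\le\Ex\norm{\nabla f_k(\vv_0^k)}^2\le H^2$. In round $1$, the error $\e^k=\vv_0^k-\w_0$ is therefore square integrable, so $D<\infty$ by \eqref{eq:D}.

Let $1+\gamma\ge\max\{2E,4\kappa\}$. Then $\mu\eta_t\le\frac12$, so \eqref{eq:D} and the condition on $\DL$ give $\Ex\norm{\e^k}^2\le D\eta_t^2$. Put $V=\max\{4B_\gamma/\mu^2,(1+\gamma)\Delta_1\}$. The inequality $\Delta_t\le V/(t+\gamma)$ holds for $t=1$. If it holds for $t$, then Lemma~\ref{lem:round} with $s=t+\gamma\ge2E$ yields
\begin{equation}\label{eq:ind}
\Delta_{t+1}\le\Big(1-\frac{2E}s\Big)\frac Vs+\frac{EV}{s^2}=\frac{(s-E)V}{s^2}\le\frac V{s+E}\le\frac V{s+1}.
\end{equation}
It thus holds for all $t$. Since $\Ex[f(\w_t)]-f^*\le\frac L2\Delta_t$ by \eqref{eq:smooth}, we obtain \eqref{eq:main} with $B_\gamma$ in place of $B$.

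Finally,
\[
\frac{\sigma^2}K=\frac{\sigma^2}N+\frac{N-K}{NK}\sigma^2\le\sum_{j=1}^N\frac{H_j^2}{N^2}+\frac{N-K}{NK}H^2 .
\]
If also $1+\gamma\ge4\kappa D/b$, a term-by-term comparison of \eqref{eq:Bg} with \eqref{eq:B} gives $B_\gamma\le B$. \hfill$\square$

\section{Details for Remark \ref{rem:dim}}\label{app:extra}
\mypara{The variant.} Suppose that clients upload $\w_t-\vv_E^k=\x^k-\e^k$, and let $1+\gamma\ge\max\{2E,8\kappa\}$. Since $\e^k$ is centered given $\w_t$, the inner products in \eqref{eq:expand} are unchanged. The last two terms are replaced by at most twice their sum plus $2(1+\rho)D\eta^2$. The terms in $Q_\tau$ still have a nonpositive sum, because $4L\eta\le1$. Lemma~\ref{lem:round} and \eqref{eq:ind} therefore hold with $2B_\gamma+2(1+\rho)D$ in place of $B_\gamma$. This constant stays bounded as $\gamma$ grows. If $\w_0\ne\w^*$, then $V=(1+\gamma)\Delta_1$ for large $\gamma$, which gives \eqref{eq:main}.

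\mypara{An example.} Take $N=K=E=1$, $f(\w)=\frac12\norm{\w}^2$, exact gradients, $\w_0=\w^*=0$, Rayleigh fading, $M=\UL=d\ge3$, and $\DL=\eta_t^{-2}$. Then $\rho=2/d$ and $D=\frac{dM^2}{(M-1)(M-2)}\in[d,5d]$. The upload is $\eta_t\w_t+c_t\e^1$, with $c_t=\eta_t$ for \eqref{eq:x} and $c_t=\eta_t-1$ for the variant. For any $\gamma\ge0$ we have $\eta_t\le2$ and $|c_t|\le2$, so Lemma~\ref{lem:ul} gives
\[
(1-\eta_t)^2\Delta_t+\tfrac12Dc_t^2\eta_t^2\le\Delta_{t+1}\le(1+\eta_t^2)\Delta_t+4D\eta_t^2 .
\]
As $\sum_t\eta_t^2<7$, the upper bound implies $\Delta_t+4D\le4e^7D$. Assumption~\ref{as:4} thus holds with $H^2=20e^7d$, and $B\le160e^7+1$ for all $d$ and $\gamma$. In this example \eqref{eq:main} reads $(t+\gamma)\Delta_t\le4B$.

For the upload \eqref{eq:x}, the lower bound gives $\Delta_2\ge d\eta_1^4/2$, so no single $\gamma$ works for all $d$. For the variant and any fixed $\gamma$, it gives
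\[
\Delta_{2T}\ge\frac d2\Big(\sum_{t=T}^{2T-1}\eta_t^2\Big)\prod_{t=T}^{2T-1}(1-\eta_t)^2=(1+o(1))\frac d{16T}\qquad(T\to\infty).
\]
Once $d>32(160e^7+1)$, the variant therefore violates \eqref{eq:main} for every $\gamma\ge0$.

\end{document}
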